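# Loop Contracts Are Closed Commands: A Short Proof of Soundness and Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst showed that *loop summaries* are complete for the correctness of the regular results of a loop, and that a loop satisfies a Hoare triple exactly when it has a *loop contract*. We give a short proof in the same setting: partial correctness, nondeterministic bodies with runtime errors and `break`, and arbitrary sets as assertions. We read a contract as a single command. Its seven proof obligations then say precisely that this command obeys the rules that define the loop and satisfies the triple. Completeness holds because the loop obeys its own rules, and soundness holds because it is the least command that does.

## 1 Introduction

A loop contract has two parts. Its precondition is an invariant that excludes runtime errors. Its summary relates a state at the loop head to the states in which the loop may finish.

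The main theorem of Ernst [5, Thm. 4] says that summaries are complete on their own. If all regular results of a loop satisfy the postcondition, then some summary proves this, even when the loop can also fail. Together with three further theorems, this shows that contracts characterize the valid Hoare triples [5, Cor. 1].

The proof in [5] treats the two parts separately. Each gets a soundness induction, an auxiliary least fixpoint as its completeness witness, and an argument that links this fixpoint to the loop. Yet the conditions on both parts can already be found in the definition of the loop, once the precondition is *negated*.

**Contribution and Outline:**

- We identify contracts with commands that are closed under the loop rules and satisfy the triple (Lemma 1). Each step of the identification is an identity or a contraposition.
- We read off soundness, completeness and adequacy (Sec. 4), using neither an auxiliary fixpoint nor any result of [5].
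- We recover the corresponding theorems for plain invariants (Sec. 5), so that all of Thms. 1–4 and Cor. 1 of [5] are covered.
- We compare the argument with the published proof and with the shorter ones that classical techniques give (Sec. 6).

The ingredients, fixpoint induction and the use of a program's semantics as its own specification, are classical (Sec. 7). The simplification is that one lemma serves both parts of the contract and both directions of the theorem.

## 2 Motivation and Overview

Fix a value `x` and an array `a` of length n ≥ 0. In the loop below, the state is the integer `i`, and an access outside the array is an error.

```
while(i != n) {
  if(a[i] == x) break;
  i++;
}
```

**Specification.** The behaviour of this loop is described by two facts. It fails exactly when 0 ≤ i ≤ n is false. It finishes with index i′ exactly when

> 0 ≤ i ≤ i′ ≤ n ∧ x ∉ {a[i], …, a[i′−1]} ∧ (i′ = n ∨ a[i′] = x).

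These two formulas are also the precondition and the summary that one would write by hand.

**Proofs.** The same happens for every loop. Results propagate backwards: whatever the loop can produce after an iteration, it can produce before that iteration. For regular results, this is the step condition of a summary. For the error result, it says that the states that can fail are closed under predecessors. Equivalently, the states that cannot fail are closed under successors, which is the step condition of an invariant. The two conditions are thus instances of a single rule.

## 3 Preliminaries

We use the definitions of [5]. Let S be any set of states, and let

> Ŝ = S ⊎ {↯} ⊎ {s↓ | s ∈ S}

be the set of outcomes. Here ↯ is a runtime error and s↓ is a `break` in state s. A *command* is any relation C ⊆ S × Ŝ. The variables s, s′, s″ range over S, and ŝ ranges over Ŝ. Free state and outcome variables in conditions are universally quantified.

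**Definition 1 (Safety, Correctness, Validity).** For P, Q ⊆ S, a command C is

- *safe* if P(s) ∧ C(s,ŝ) ⇒ ŝ ∈ S;
- *correct* if P(s) ∧ C(s,s′) ⇒ Q(s′).

The triple is *valid*, written ⊨ {P} C {Q}, if C is both safe and correct.

Since C occurs only in the premises, both properties pass from C to every subset of C.

From now on, fix P and Q, a test t ⊆ S, and a body B ⊆ S × Ŝ. All four are arbitrary.

**Definition 2 (Closed Commands and Loops).** A command C is *closed* if it satisfies these rules:

| Rule | Condition |
|---|---|
| (exit) | ¬t(s) ⇒ C(s,s) |
| (error) | t(s) ∧ B(s,↯) ⇒ C(s,↯) |
| (break) | t(s) ∧ B(s,s′↓) ⇒ C(s,s′) |
| (step) | t(s) ∧ B(s,s′) ∧ C(s′,ŝ) ⇒ C(s,ŝ) |

The loop W = W(t,B) is the least fixpoint of these rules. That is, W is closed and is contained in every closed command.

Call a command *break-free* if it is contained in S × (S ⊎ {↯}). This product is itself closed, so W is break-free.

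## 4 Verification of Loops with Closed Commands

We first recall the proof obligations from [5, Defs. 4–6].

**Definition 3 (Loop Contracts).** A set I ⊆ S is a *safe invariant* if it satisfies (I1)–(I3). A relation R ⊆ S × S is a *correct summary* if it satisfies (R1)–(R4). A *loop contract* consists of a safe invariant and a correct summary.

| Name | Condition |
|---|---|
| (I1) | P(s) ⇒ I(s) |
| (I2) | I(s) ∧ t(s) ∧ B(s,s′) ⇒ I(s′) |
| (I3) | I(s) ∧ t(s) ∧ B(s,↯) ⇒ false |
| (R1) | ¬t(s) ⇒ R(s,s) |
| (R2) | t(s) ∧ B(s,s′) ∧ R(s′,s″) ⇒ R(s,s″) |
| (R3) | t(s) ∧ B(s,s′↓) ⇒ R(s,s′) |
| (R4) | P(s) ∧ R(s,s′) ⇒ Q(s′) |

For any I ⊆ S and R ⊆ S × S, consider the command that has the regular results R and may fail exactly outside I:

> ⟨I,R⟩ := R ∪ {(s,↯) | ¬I(s)}.

Every break-free command has this form. In particular, W = ⟨I_W, R_W⟩, where

> I_W(s) := ¬W(s,↯) and R_W(s,s′) := W(s,s′).

**Lemma 1 (Contracts as Commands).** *For all I ⊆ S and R ⊆ S × S, the command ⟨I,R⟩ is*

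- *closed iff (I2), (I3), (R1), (R2) and (R3) hold;*
- *safe iff (I1) holds;*
- *correct iff (R4) holds.*

*Proof.* Put C = ⟨I,R⟩ in Defs. 1 and 2. This replaces C(s,s′) by R(s,s′), and C(s,↯) by ¬I(s):

| Requirement on C | After substitution | This is |
|---|---|---|
| (exit) | ¬t(s) ⇒ R(s,s) | (R1) |
| (break) | t(s) ∧ B(s,s′↓) ⇒ R(s,s′) | (R3) |
| (step), ŝ = s″ | t(s) ∧ B(s,s′) ∧ R(s′,s″) ⇒ R(s,s″) | (R2) |
| (step), ŝ = ↯ | t(s) ∧ B(s,s′) ∧ ¬I(s′) ⇒ ¬I(s) | (I2), contraposed |
| (error) | t(s) ∧ B(s,↯) ⇒ ¬I(s) | (I3), contraposed |
| safe, ŝ = ↯ | P(s) ∧ ¬I(s) ⇒ false | (I1), contraposed |
| correct | P(s) ∧ R(s,s′) ⇒ Q(s′) | (R4) |

The unlisted instances always hold. Safety is trivial for ŝ ∈ S. When ŝ is a break outcome, both safety and (step) have a false premise. □

**Theorem 1 (Soundness).** *If there is a safe invariant, then W is safe. If there is a correct summary, then W is correct.*

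*Proof.* Pair a safe invariant I with R = S × S, which satisfies (R1)–(R3). Pair a correct summary R with I = ∅, which satisfies (I2) and (I3). By Lemma 1, ⟨I,R⟩ is closed and is safe, respectively correct. Hence W ⊆ ⟨I,R⟩, and W inherits the property. □

**Theorem 2 (Completeness).** *If W is safe, then I_W is a safe invariant. If W is correct, then R_W is a correct summary.*

*Proof.* Apply Lemma 1 to the closed command W = ⟨I_W, R_W⟩. □

The second claim is Ernst's main theorem [5, Thm. 4], and as there, it does not assume safety. Unwound, its entire proof is that (R1), (R2) and (R3) for R_W are the rules (exit), (step) and (break) for W, while (R4) is the hypothesis.

Since validity is safety together with correctness, the two theorems give [5, Cor. 1].

**Corollary 1 (Adequacy).** *⊨ {P} W(t,B) {Q} holds iff there is a loop contract for P and Q. In that case I_W, R_W is such a contract.* □

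The pair I_W, R_W does not depend on P or Q. It is also extremal. The inclusion W ⊆ ⟨I,R⟩ from the proof of Theorem 1 says that I ⊆ I_W and R_W ⊆ R. So I_W contains every safe invariant, and R_W is contained in every correct summary.

## 5 Translating to Plain Invariants

The main result is now proved. This section adds the remaining claims of [5, Thms. 1 and 2], which concern verification without summaries.

**Definition 4 (Correct Invariants).** A set I ⊆ S is a *correct invariant* if it satisfies (I1), (I2), and the following conditions:

| Name | Condition |
|---|---|
| (I4) | I(s) ∧ ¬t(s) ⇒ Q(s) |
| (I5) | I(s) ∧ t(s) ∧ B(s,s′↓) ⇒ Q(s′) |

The first construction below is the usual weakest liberal precondition, applied to R. The second is due to Ernst [5, Prop. 2].

**Proposition 1 (Translations).**

1. *If R is a correct summary, then I(s) := ∀s″. (R(s,s″) ⇒ Q(s″)) is a correct invariant.*
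2. *If I is a correct invariant, then R(s,s′) := (I(s) ⇒ Q(s′)) is a correct summary.*

*Proof.* For the first claim, (I1) is (R4). For (I2), assume I(s), t(s), B(s,s′) and R(s′,s″). Then (R2) gives R(s,s″), and I(s) gives Q(s″). Conditions (I4) and (I5) follow by applying I(s) to the conclusions of (R1) and (R3).

For the second claim, (R1) is (I4), (R3) is (I5), and (R4) follows from (I1). For (R2), assume t(s), B(s,s′), R(s′,s″) and I(s). Then (I2) gives I(s′), and R(s′,s″) gives Q(s″). □

**Corollary 2 (Adequacy of Invariants).** *W is correct iff there is a correct invariant. Moreover, ⊨ {P} W {Q} holds iff some invariant is both safe and correct.*

*Proof.* The first claim combines Theorems 1 and 2 with Proposition 1. Validity is therefore equivalent to having a safe invariant and a correct one. Their intersection is both safe and correct, because (I1) and (I2) are preserved by intersection, and (I3)–(I5) pass to subsets. □

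## 6 Comparison of Proofs

**The Published Proof.** Adequacy in [5] rests on two soundness inductions and two further inductive relations, I\* and R\*. Both relations must be connected to W. The lemmas for I\* are omitted there, and the inclusion R\* ⊆ W is stated without its induction. Section 4 replaces all of this by the table in Lemma 1.

As printed, the two relations also need a small repair. In each definition, the only clause without a recursive premise requires ¬t(s), so both relations are empty when t = S. Consider `while(true) break`, with

> S = P = Q = t = {s} and B = {(s, s↓)}.

Here W = {(s,s)} and the triple is valid. However, R\* = ∅ violates (R3), and the invariant built from I\* = ∅ violates (I1). Replacing the break clause of R\* by (R3) turns it into R_W. The statements of these theorems are unaffected. Our comparison concerns the text of [5], and we have not examined its Isabelle development.

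**Weakest Preconditions.** The standard short completeness proof for Hoare logic takes the weakest liberal precondition of the loop as its invariant, as in Nipkow's formalization [10]. One can extend it to errors and `break`, and then apply Ernst's translation to obtain a summary. This avoids auxiliary fixpoints, but it has three stages: checking the invariant, checking the translation, and proving soundness by induction. Section 4 needs no translation and goes through the conditions once.

**Strongest Specifications.** The closest alternative takes the input–output relation as the summary, in the manner of Gorelick's most general formulas [6], and the non-failing states as the precondition. These are our witnesses too. For completeness alone, our argument is this classical idea carried out in Ernst's setting, and we claim no further gain over it.

The gain is in the equivalence. Checking the conditions for particular witnesses leaves soundness to a separate induction over the loop rules. Lemma 1 performs the same check for *arbitrary* I and R and notes that each line is reversible. Soundness still uses the leastness of W, which is its induction principle, but no induction cases remain to be verified.

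## 7 Related Work

Proving a loop correct directly from an input–output relation goes back at least to the subgoal induction of Morris and Wegbreit [9]. Hehner and Gravell [7] treat specifications as commands and derive loop rules by refinement, and Tuerk [12] gives a rule with loop pre- and postconditions. The definitions used here, including the separation of safety from correctness, are Ernst's [5], as are the soundness and completeness statements.

That a least fixpoint lies below every closed set is the induction principle of Park [11]. De Bakker and Meertens [1] give a relational treatment of the completeness of inductive assertions. Cousot and Cousot [3] relate forward, backward and contrapositive induction principles, and Cousot [2] derives sound and complete logics from a fixpoint semantics that includes `break`. Clauses for backward reachability of errors, like those for ¬I in Lemma 1, are standard in Horn clause verification [4].

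The command ⟨I,R⟩ is modelled on Morgan's specification statement [8], which Ernst also uses for a syntactic proof rule [5, Sec. 6]. One difference matters. A specification statement allows every outcome outside its precondition, so it says nothing about the regular results of a state that may fail. In ⟨I,R⟩, those results remain constrained by R. This is why W itself has the form ⟨I,R⟩, why the conditions on I and R separate, and why Theorem 2 covers unsafe loops.

## 8 Conclusion

A loop contract is a closed, break-free command that satisfies the Hoare triple, and the loop is the least closed command. Soundness and completeness both follow from this description. As in [5], completeness is semantic: whether the witnesses can be written in a given assertion language is a separate question.
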